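# A $1-2/k$ Barrier for Approximating Equilibria of $k$-Player Games with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*— Conitzer showed that a constant number of rounds of fictitious play brings two players close to a $1/2$-equilibrium, whatever the size of the game. With $k$ players, his argument gives a guarantee that tends to $1-1/k$. We show that no procedure that uses little communication can do much better. Suppose that each player has $n$ actions and initially knows only her own payoffs. For every fixed $k\ge3$ and $\delta>0$, reaching a $(1-2/k-\delta)$-equilibrium requires $2^{(\log n)^{\Omega(1)}}$ bits in the worst case. This bound is unconditional. It holds for randomized protocols, for payoffs in $\{0,1\}$, and even if only the players' average regret must meet the guarantee. The best guarantee attainable with polylogarithmic communication therefore lies between $1-2/k$ and $1-1/k$. The same limit applies to every learning algorithm that runs for polylogarithmically many rounds and in which the players observe only one another's actions. In particular, with five or more players, no such algorithm can guarantee a $1/2$-equilibrium.**

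## I. Introduction

Fictitious play [6] need not converge, but it does come with a guarantee. Conitzer [8] proved that in a two-player game with payoffs in $[0,1]$, the empirical strategies after $r$ rounds form an $(r+1)/(2r)$-equilibrium. Goldberg *et al.* [16] showed that the limiting value $1/2$ is essentially tight even for long runs on finite games. Conitzer also asked what can be proved about other learning algorithms. In this paper, we ask how much *any* fast learning algorithm can gain over fictitious play. For three or more players, we find that it can at most double the improvement over the trivial guarantee $\epsilon=1$.

### A. Approximate equilibria with more than two players

For $k$ players, strategies with constant-size supports can achieve $\epsilon=1-1/k$, and in general no better [5], [19]. This extends a two-player result of Feder *et al.* [13]. A stronger two-player algorithm can be lifted to $k$ players through the recursion $\epsilon_k=1/(2-\epsilon_{k-1})$ [4], [5], [19], but the resulting guarantee is still $1-(1+o(1))/k$.

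The lower bounds on support size do not show that this deterioration is necessary. For fixed $k$, supports of logarithmic size already suffice for arbitrarily good approximate equilibria. A learning algorithm that runs for polylogarithmically many rounds therefore has room to represent one.

### B. Learning and communication

Conitzer and Sandholm [9] observed that communication complexity bounds the speed of learning, and Hart and Mansour [18] developed this approach for many players. If each player starts out knowing only her own payoffs, then a round of play is a short public message. A lower bound on communication thus applies however much memory and computation the players use.

For two players, polylogarithmic communication suffices for $\epsilon=0.438$ [15], and even for $\epsilon=0.382$ [10]. Babichenko and Rubinstein [2] proved that polynomial communication is needed for some small constant $\epsilon$, and Göös and Rubinstein [17] made that bound nearly quadratic. For two-action games, [2] also gives a bound that is exponential in the number of players, again for small $\epsilon$.

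Large values of $\epsilon$ have been studied from the computational side. Deligkas *et al.* [11] proved PPAD-hardness for every $\epsilon<1/2$ in graphical games, where the number of players grows. Deng *et al.* [12] recently studied hardness amplification with a constant number of players. We do not use these results. I am not aware of an earlier lower bound of the form $1-O(1/k)$ for general protocols.

Our main result, Theorem 2, gives the explicit threshold $1-2/k$ for every $k\ge3$. This is $1/3$ for three players, $1/2$ for four, and $3/5$ for five.

### C. The idea of the construction

Our starting point is the triangular game that Conitzer uses to show that his bound is tight. In its $k$-player version, everyone names a number, and a player wins if hers is strictly the largest. At most one player wins. Yet against any finitely supported strategies, each player has an action that wins for certain. Hence the average regret is at least $1-1/k$.

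A finite version of this game has a largest number, and the players can go straight to it. We construct a finite substitute with two properties:

- Against any mixed strategies of the others, every player has an action that wins with probability close to $1$.
- At most two players win, unless the chosen actions contain a secret that is expensive to find.

The core of the construction is a game for three players, built in three steps.

1) We hide a long path among the players, so that they cannot find its end with little communication (Section IV). The problem combines pointer chasing with multiparty set intersection [1]. Its analysis follows the method of comparing planted and unplanted inputs one message at a time, as used by Chen and Grossman [7].

2) We define a game in which the players' total loss is positive, except at the end of the path (Section V). Nevertheless, each player can make her expected loss at most nearly zero if her two opponents randomize independently. The map that we use to follow the path is a variant of that of Hirsch *et al.* [20].

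3) We repeat this game and publish a short random sketch [1] of each move (Section VI). The sketches keep the opponents conditionally independent, and they reveal enough to stop the same prediction error from recurring in every round. This turns a guarantee in expectation into one that holds with probability close to $1$, without adding any players.

The use of a third player in a repeated game, and of predictions made from the public history, has precedents in the hardness proofs of Borgs *et al.* [3] and Foster *et al.* [14].

Finally, every triple of the $k$ players plays its own copy of the game, and a player wins only if she wins in all of her triples (Section VII).

## II. Definitions

A game has $k$ players with $n$ actions each, and utility functions $u_i:[n]^k\to[0,1]$. For a profile $\sigma$ of independent mixed strategies, the *regret* of player $i$ is
$$\max_a u_i(a,\sigma_{-i})-u_i(\sigma).$$
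The profile is an *$\epsilon$-equilibrium* if every player's regret is at most $\epsilon$. In that case the average regret is also at most $\epsilon$.

In a *protocol*, player $i$ initially knows only $u_i$. The players have public and private coins and unlimited computational power. They broadcast bits, and the public coins and earlier bits determine who speaks next. At the end, each player outputs her own mixed strategy, which she need not announce. The *cost* of the protocol is the largest number of bits that it ever uses.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ is to base $2$. An *absolute constant* depends on none of the parameters.

## III. The guarantee of fictitious play with $k$ players

We first record the benchmark, whose proof is a direct extension of Conitzer's. Let $s_i^j$ be the action of player $i$ in round $j$, and let $\sigma_i^j$ be uniform over $s_i^1,\dots,s_i^j$. In fictitious play, $s_i^{j+1}$ is a best response to the product distribution $\sigma_{-i}^j$.

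*Theorem 1:* The profile $\sigma^r$ is a $(1-1/k+1/r)$-equilibrium.

*Proof:* Under $\sigma^r_{-i}$, each opponent independently picks a round and plays her action from that round. All of them pick a round before $j$ with probability $((j-1)/r)^{k-1}$. Conditional on this event, $s_i^j$ is a best response, and otherwise it loses at most $1$. Averaging over $j$, the regret of player $i$ is at most
$$1-\frac1r\sum_{j=1}^r\Big(\frac{j-1}{r}\Big)^{k-1}\le 1-\int_0^1x^{k-1}\,dx+\frac1r=1-\frac1k+\frac1r.\qquad\blacksquare$$

As a protocol, this has cost $rk\lceil\log n\rceil$.

## IV. Hiding a path among three players

Let $H$ be a large integer, and put $M=H^4$ and $U=H^{10}$. A *vertex* is a pair in $V=[H]\times[U]$, consisting of a *height* and a *name*. Choose names $z=(z_1,\dots,z_H)$ independently and uniformly. The vertices $(h,z_h)$ are *true*, and the last two of them are *final*.

Player $i\in\{1,2,3\}$ has *cuts* at the heights $10i,\ 10i+30,\ 10i+60,\dots$. Cutting $[H]$ just after each of these heights divides it into her *blocks*. Her input is as follows.

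- For her first block, she receives the true names. In particular, every player knows $z_1$.
- For each later block, she receives a list of $M$ strings, each of which assigns a name to every height in the block. The true string occupies a uniformly random position in the list. The other strings, called *decoys*, are uniformly random.

All positions and decoys are chosen independently. An instance is *clean* if, at each height, the true name and all the decoy names of all three players are distinct. An instance fails to be clean with probability at most $H(3M+1)^2/U=O(1/H)$.

The players can follow the path by helping one another across their cuts. The next lemma shows that there is no substantial shortcut.

*Lemma 1:* Suppose that a protocol of cost at most $H/40$ outputs a set of at most $H$ vertices, determined by its transcript and public coins. Then the set contains a final vertex with probability $O(H^{-1/2})$.

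*Proof:* By fixing all coins, we may assume that the protocol is deterministic. We compare it with an ideal process that consults $z$ only gradually.

Suppose that player $i$ speaks at step $s$. Let $h$ be the last height of her block that contains $30s$. Let $\nu$ be the distribution of her input given $z$, and let $\rho$ be its distribution given only $z_{\le h}$. Let $E$ be the set of her inputs that are consistent with the transcript so far, and split it into $E_0$ and $E_1$ according to her next bit.

Given $z$, the players' inputs are independent. So the real protocol sends bit $b$ with probability $\nu(E_b)/\nu(E)$. The ideal process sends it with probability $\rho(E_b)/\rho(E)$, and sends $0$ if $\rho(E)=0$.

The ideal transcript before step $s$ depends on $z$ only through the names at heights below $30s$. Therefore, in the ideal process, $z_{>h}$ is uniform given $z_{\le h}$ and the transcript so far. Likewise, for large $H$ the complete ideal transcript is independent of the final vertices, so its output contains one with probability at most $H/U$. It remains to couple the two processes.

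We claim that for fixed $z_{\le h}$ and any set $E'$ of inputs with $\alpha=\rho(E')>0$,
$$\mathbb E_{z_{>h}}\big|\nu(E')-\alpha\big|\le\alpha\sqrt{2\ln(1/\alpha)/M}.\tag{1}$$

Under $\rho$, the lists for the blocks after $h$ consist of independent uniform strings, and $z_{>h}$ is obtained by picking a uniformly random entry from each list. After conditioning on $E'$, these lists have relative entropy at most $\ln(1/\alpha)$ with respect to the uniform distribution.

Give each list an independent random cyclic shift, and group together the entries that then occupy the same position. Relative entropy with respect to a product distribution is superadditive. So for any fixed shifts, the relative entropies of the $M$ groups sum to at most $\ln(1/\alpha)$. By symmetry and convexity, the distribution of $z_{>h}$ given $E'$ has relative entropy at most $\ln(1/\alpha)/M$. By Bayes' rule, its density with respect to the uniform distribution is $\nu(E')/\alpha$. Pinsker's inequality now gives (1).

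Run the two processes with the same $z$, and couple each bit optimally for as long as the transcripts agree. A pair consisting of $z$ and a partial transcript is reached by both processes with probability at most the smaller of its real and ideal probabilities. From such a pair, the processes separate at the next step with probability
$$\Delta=\left|\frac{\nu(E_1)}{\nu(E)}-\frac{\rho(E_1)}{\rho(E)}\right|\le\frac{\sum_b|\nu(E_b)-\rho(E_b)|}{\rho(E)}.$$
Put $\theta=2^{-H}$, and divide the pairs at step $s$ into three classes.

- *Pairs with $\nu(E)\le\theta$.* Given $z$, each such transcript has real probability at most $\theta$. The class therefore has real probability at most $2^{H/40}\theta$.
- *Pairs with $\nu(E)>\theta$ and $\rho(E)\le\theta^2$.* Since $\mathbb E_{z_{>h}}\nu(E)=\rho(E)$, Markov's inequality shows that the class has ideal probability at most $\theta$.
- *The remaining pairs, which have $\rho(E)>\theta^2$.* By (1) and Jensen's inequality, the average over $z_{>h}$ of our bound on $\Delta$ is at most
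$$\sum_b\frac{\rho(E_b)}{\rho(E)}\sqrt{\frac{2\ln(1/\rho(E_b))}{M}}\le\sqrt{\frac{2\ln(2/\rho(E))}{M}}\le\sqrt{\frac{5H}{M}}.$$

We use real probabilities for the first class and ideal probabilities for the other two. The processes then separate at any one step with probability $O(H^{-3/2})$, and there are at most $H/40$ steps. ■

## V. A three-player game in which someone must lose

Let $X$ be the simplex of probability vectors on $V$. We identify each vertex with its unit vector, and write $p$ for the vertex $(1,z_1)$. For $x\in X$, the *mass* of a pair of vertices is the sum of their coordinates. Two pairs of mass greater than $1/2$ must share a vertex. We say that $x$ is *ordinary* if its coordinates at both final vertices are zero.

We first give each player a direction in which to move $x$, and then turn these directions into losses.

### A. Directions on which the players agree

A *chain* is a sequence of vertices of consecutive heights. Its *edges* are its consecutive pairs, and the edge between heights $h$ and $h+1$ has *level* $h$. For a chain and a real number $s$, let $P(s)\in X$ be the point at height $s$ along the chain. To find it, we clip $s$ to the chain's range of heights and interpolate linearly between vertices. We use the ramp
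$$\phi_a(s)=\min\{1,\max\{0,10(s-a)\}\},$$
which rises from $0$ at $a$ to $1$ at $a+0.1$.

Any family of vertex-disjoint chains defines a map $T:X\to X$ as follows. Let $A=A(x)$ be the largest mass of an edge in the family. If $A\le0.65$, put $T(x)=p$. Otherwise, there are one or two edges of mass greater than $0.6$, and they are consecutive on a single chain. Let $\pi$ be the average of their levels, where an edge of mass $m$ has weight $m-0.6$. Using that chain, put
$$T(x)=\big(1-\phi_{0.7}(A)\big)\,p+\phi_{0.7}(A)\,P\big(\pi-2+5\phi_{0.8}(A)\big).\tag{2}$$
Thus, as $x$ concentrates on an edge, its image moves from $p$ to a point behind the edge, and then to a point ahead of it. If a heaviest edge has level $h$, then $|\pi-h|\le1$, and the argument of $P$ lies in $[h-3,h+4]$.

The map $T$ is Lipschitz with an absolute constant. Indeed, it equals $p$ wherever $A<0.7$. Near a point with $A>0.65$, at most two consecutive edges enter the definition of $\pi$, and their weights sum to more than $0.05$. So $\pi$, $A$ and $P$ all have bounded local Lipschitz constants there. These two relatively open regions cover the convex set $X$.

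From now on, $T$ and $A$ refer to the single chain of all true vertices.

*Lemma 2:* If $x$ is ordinary, then $\|T(x)-x\|^2\ge1/200$.

*Proof:* It suffices to find an edge whose masses under $x$ and $T(x)$ differ by at least $0.1$.

If $A\le0.9$ and $T(x)$ lies on a true edge, then that edge will do. This covers three cases: $A\le0.7$; $0.8\le A\le0.9$; and $0.7<A<0.8$ with $\pi\le3$.

In the remaining cases, let $h$ be the level of a heaviest edge. If $0.7<A<0.8$ and $\pi>3$, then $h>2$, and $T(x)$ is supported on heights at most $h-1$. If $A>0.9$, then $h\le H-2$ because $x$ is ordinary, and $T(x)=P(\pi+3)$ is supported on heights at least $h+2$. In both cases, the heaviest edge has mass $0$ under $T(x)$. ■

No player knows the true chain. Instead, player $i$ regards each string in her input as a chain, and obtains $T_i$ and $A_i$ from this family in the same way.

Call a level $h$ *blind* for her if it is within distance $3$ of one of her cuts. Let $B_i(x)$ be the largest mass of a pair of vertices from her input that have heights $h$ and $h+1$ for some blind $h$. The two vertices need not belong to the same string. Define
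$$w_i=\big(1-0.9\,\phi_{0.6}(A_i)\big)\big(1-\phi_{0.6}(B_i)\big),\qquad g_i(x)=w_i(x)\big(T_i(x)-x\big).$$
So she pushes weakly near her own chains, which may be decoys, and not at all where she does not know how the path continues. If her own chains are not vertex-disjoint, we put $g_i=0$.

The function $g_i$ depends only on her input. It satisfies $\|g_i\|\le\sqrt2$, and it is $L$-Lipschitz for an absolute constant $L$. Also, $x+\gamma g_i(x)\in X$ for all $\gamma\in[0,1]$.

*Lemma 3:* If the instance is clean and $x$ is ordinary, then
$$\sum_{i<j}\langle g_i(x),g_j(x)\rangle\ge1/20000.$$

*Proof:* First suppose that a decoy edge of some player, say player 1, has mass greater than $0.7$. The vertices in the other players' inputs, including $p$, then have total mass less than $0.3$. Hence $g_2(x)=g_3(x)=p-x$, a vector of norm at least $0.7$. On the other hand, $\|g_1(x)\|\le0.1\sqrt2<0.15$. The sum is therefore at least $0.7\,(0.7-0.3)$.

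Now suppose that no decoy edge has mass greater than $0.7$. We claim that
$$g_i(x)=w_i(x)\big(T(x)-x\big)\quad\text{for every }i.$$
If $A\le0.7$, then also $A_i\le0.7$, and $T_i(x)=T(x)=p$. Otherwise, let $h$ be the level of a heaviest true edge. If $h$ is blind for player $i$, then $B_i>0.7$, so $w_i=0$. If it is not, then all heights in $[h-3,h+4]\cap[H]$ lie in one of her blocks. Every edge of mass greater than $0.6$ meets the heaviest true edge, and hence is a true edge in that block. So (2) gives $T_i(x)=T(x)$, which proves the claim.

Blind levels of different players differ by at least $4$, so at most one player has $B_i>0.6$. The other two have $w_i\ge0.1$. All the weights are nonnegative, so the sum is at least $0.01\,\|T(x)-x\|^2$, and Lemma 2 applies. ■

### B. Losses

Each player now chooses a point $y_i\in X$. For $\{i,j,l\}=\{1,2,3\}$, let $m_i=(y_j+y_l)/2$. For a small constant $\gamma>0$, put
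$$F_i(x)=x+\gamma g_i(x),\qquad\lambda=(1+\gamma L)^2.$$
The *loss* of player $i$ is
$$\ell_i(y)=\|y_i-F_i(m_i)\|^2-\frac{\lambda}{4}\|y_j-y_l\|^2 .$$
She is asked to predict where her map sends the midpoint of her opponents' points, and she is compensated when they disagree. We take $\gamma\le1$ small enough that $\lambda\le2$, so that $|\ell_i|\le2$.

*Lemma 4:* There are absolute constants $\gamma,\kappa>0$ such that, if the instance is clean and $y_1,y_2,y_3$ are ordinary, then $\sum_i\ell_i(y)\ge\kappa$.

*Proof:* Let $\bar y$ be the average of the three points, which is ordinary. Put
$$d_i=y_i-m_i=\tfrac32(y_i-\bar y),\qquad S=\sum_i\|d_i\|^2 .$$
Then $\sum_id_i=0$, $\ m_i-\bar y=-d_i/3$, and $\frac14\sum_{j<l}\|y_j-y_l\|^2=S/3$. Therefore
$$\sum_i\ell_i=\Big(1-\frac\lambda3\Big)S-2\gamma\sum_i\langle d_i,g_i(m_i)\rangle+\gamma^2\sum_i\|g_i(m_i)\|^2 .$$

Let $G_i=g_i(\bar y)$, and let $\bar G$ be the average of the $G_i$. Since $\|g_i(m_i)-G_i\|\le L\|d_i\|/3$ and $\|G_i\|\le\sqrt2$, we have
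$$\langle d_i,g_i(m_i)\rangle\le\langle d_i,G_i\rangle+\frac L3\|d_i\|^2,\qquad\|g_i(m_i)\|^2\ge\|G_i\|^2-L\|d_i\| .$$
We also have $\gamma^2\|d_i\|\le(\gamma\|d_i\|^2+\gamma^3)/2$. Using $\sum_id_i=0$, we obtain
$$\sum_i\ell_i\ge bS-2\gamma\sum_i\langle d_i,G_i-\bar G\rangle+\gamma^2\sum_i\|G_i\|^2-\frac32L\gamma^3,$$
where $b=1-\lambda/3-7\gamma L/6=2/3-O(\gamma)$. For small $\gamma$, completing the square in each $d_i$ gives
$$\sum_i\ell_i\ge\gamma^2\Big(\sum_i\|G_i\|^2-\frac32\sum_i\|G_i-\bar G\|^2\Big)-O(\gamma^3).$$

The expression in parentheses equals $\sum_{i<j}\langle G_i,G_j\rangle$, which is at least $1/20000$ by Lemma 3. The implied constants are absolute. So we can fix a sufficiently small $\gamma$ and take $\kappa=\gamma^2/40000$. ■

To make the game finite, fix $q=\lceil(48/\kappa)^2\rceil$. A *move* is an average of $q$ vertices, with repetitions allowed.

*Lemma 5:* For every input and every $\mu\in X$, player $i$ has a move $y_i(\mu)$ such that, for all $y_j,y_l\in X$,
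$$\ell_i\le\lambda\langle y_j-\mu,\ y_l-\mu\rangle+\kappa/12 .$$

*Proof:* The average of $q$ independent samples from $F_i(\mu)$ has expected squared distance at most $1/q$ from $F_i(\mu)$. So some move $y_i(\mu)$ is within distance $1/\sqrt q$ of it. Since $X$ has diameter $\sqrt2$,
$$\|y_i(\mu)-F_i(m_i)\|^2\le\|F_i(\mu)-F_i(m_i)\|^2+\frac4{\sqrt q}\le\lambda\|m_i-\mu\|^2+\frac{\kappa}{12}.$$
The lemma now follows from the identity
$$\|m_i-\mu\|^2-\tfrac14\|y_j-y_l\|^2=\langle y_j-\mu,\ y_l-\mu\rangle.\qquad\blacksquare$$

If the opponents randomize independently and $\mu=\mathbb E\,y_j$, then the inner product has mean zero. Each player can therefore hold her expected loss to $\kappa/12$, although at ordinary points the three losses sum to at least $\kappa$.

## VI. Making a best response almost sure to win

A bound on the expected loss is not yet enough, because we need the loss to be small with probability close to $1$. Playing many copies of the game at once would not help, since the opponents could use the same random moves in every copy. We therefore play the copies in sequence and publish some information between them.

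Put $\beta=\kappa/144$ and $D=\lceil6\beta^{-2}\ln|V|\rceil$. Fix vectors $f_1,\dots,f_D\in\{-1,1\}^V$ such that
$$\Big|\frac1D\sum_{\xi=1}^D f_\xi(u)f_\xi(v)\Big|\le\beta\qquad\text{for all }u\ne v.$$
Such vectors exist by Hoeffding's inequality and a union bound. For a uniformly random $\xi$ and any $a,b\in\mathbb R^V$, they satisfy
$$\big|\mathbb E_\xi\big[\langle f_\xi,a\rangle\langle f_\xi,b\rangle\big]-\langle a,b\rangle\big|\le\beta\|a\|_1\|b\|_1.\tag{3}$$

A *contest* has $t$ rounds. In each round the three players make moves $y_1,y_2,y_3$. Then a fresh uniform *seed* $\xi\in[D]$ is drawn, and the *signal*
$$\big(\xi,\ \langle f_\xi,y_1\rangle,\ \langle f_\xi,y_2\rangle,\ \langle f_\xi,y_3\rangle\big)$$
is published. A *history* is a sequence of signals, and a *plan* assigns a move to every history of length less than $t$. The signals and the set of plans do not depend on the players' inputs.

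There are at most $D(q+1)^3=O(\log H)$ signals and at most $|V|^q$ moves. Hence, for an absolute constant $C$,
$$\log(\text{number of plans})\le(C\log H)^{t+1}.\tag{4}$$

Given three plans, let $\bar\ell_i$ be player $i$'s average loss over the $t$ rounds. She *passes* if the expectation of $\bar\ell_i$ over the seeds is less than $\kappa/3$. Whether she passes is thus a deterministic function of the three plans and her own input. The contest serves only to define payoffs, and its signals are not part of any protocol.

*Lemma 6:* Let $0<\eta<1/2$. There is a $t=O(\log(1/\eta))$, independent of $H$, for which the following hold.

(a) If the instance is clean and all three players pass, then some move in one of the three plans contains a final vertex.

(b) For every input, and any independent distributions over her opponents' plans, a player has a plan that passes with probability at least $1-\eta$.

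*Proof:* Part (a) follows from Lemma 4. If no move contains a final vertex, then the losses sum to at least $\kappa$ in every round.

For (b), let $i$ be the player and let $j,l$ be her opponents. Call a plan of player $j$ *consistent* with a history if, in each round, its response to the earlier signals has the sketch $\langle f_\xi,y_j\rangle$ that the history records. Define consistency for player $l$ likewise. Once player $i$'s plan is fixed, a history occurs exactly when the seeds match it and each of the plans is consistent with it. Conditional on a history, the opponents' plans are therefore still independent.

At each history, let $\mu$ be the mean of player $j$'s next move, conditional on her plan being consistent with that history. If this event has probability zero, choose $\mu$ arbitrarily. Player $i$'s plan is to make the move $y_i(\mu)$ from Lemma 5.

Use a superscript $s$ for quantities in round $s$, and define
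$$Z^s=\langle y_j^s-\mu^s,\ y_l^s-\mu^s\rangle,\qquad Y^s=\langle f_{\xi^s},\,y_j^s-\mu^s\rangle\,\langle f_{\xi^s},\,y_l^s-\mu^s\rangle .$$
We have $|Y^s|\le4$. We apply Azuma's inequality twice, with different filtrations.

First, $Y^s$ is determined by the history after round $s$. Given the earlier history and the seed $\xi^s$, its two factors are independent, and the first has mean zero. So the $Y^s$ are martingale differences with respect to the history, and
$$\Pr\Big[\frac1t\sum_sY^s>\beta\Big]\le e^{-t\beta^2/32}.$$

Second, let $W^s$ be the expectation of $Y^s$ given the plans and the earlier seeds, minus $Y^s$. For fixed plans, these are martingale differences with respect to the seeds, and $|W^s|\le8$. So
$$\Pr\Big[\frac1t\sum_sW^s>\beta\Big]\le e^{-t\beta^2/128}.$$

By (3), $Z^s\le Y^s+W^s+4\beta$. Outside these two events, Lemma 5 therefore gives
$$\bar\ell_i\le6\lambda\beta+\kappa/12\le\kappa/6 .$$

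Now fix the opponents' plans. Since $\bar\ell_i\le2$, player $i$ can fail to pass only if $\bar\ell_i>\kappa/6$ with probability at least $\kappa/12$ over the seeds. By Markov's inequality, the opponents draw such plans with probability at most $(24/\kappa)e^{-t\beta^2/128}$. This is at most $\eta$ for a suitable $t=O(\log(1/\eta))$. ■

Two players would not suffice for a contest of this kind. Suppose that each of two players could pass with probability $1-\eta$ against every known mixed strategy. By the minimax theorem, each would then have a single mixed strategy that does so against everything, and both could pass without communicating. With two opponents, a player can exploit their independence, and this argument no longer applies.

## VII. The lower bound for $k$ players

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Fix $k\ge3$ and $0<\delta<1/2$, and let $n$ be sufficiently large in terms of $k$ and $\delta$. Suppose that, on every $k$-player, $n$-action game with payoffs in $\{0,1\}$, a protocol outputs with probability at least $\delta$ a profile whose average regret is at most $1-2/k-\delta$. Then its cost is at least
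$$2^{(\log n)^{c/\log(k/\delta)}}.$$

*Proof:* Take $t=O(\log(k/\delta))$ from Lemma 6 with $\eta=\delta/(2k^2)$. Let $H$ be the largest integer with $(\log H)^{t+2}\le\log n$. Asymptotic notation below refers to $H\to\infty$, with $k$ and $\delta$ fixed.

Give each triple of players an independent instance of the problem in Section IV. An action of player $i$ consists of one plan for each triple that contains her. Her payoff is $1$ if she passes in all of these contests, and $0$ otherwise. This utility function depends only on her own inputs. By (4), she has at most $n$ actions when $H$ is large, and we duplicate actions to make the number exactly $n$.

The game has the two properties described in Section I-C.

- Against any mixed strategies of the others, each player has an action with expected payoff at least $1-\delta/2$. To obtain it, apply Lemma 6(b) in each of her triples, to her two opponents' marginal distributions over plans, and take a union bound.
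- Suppose that all the instances are clean and that at least three players receive payoff $1$. Then three of them pass in their common contest. By Lemma 6(a), their plans contain a final vertex of that triple's instance.

Run the given protocol on this random game. With probability at least $\delta-o(1)$, all the instances are clean and the output has average regret at most $1-2/k-\delta$. By the first property, the players' expected payoffs then sum to at least
$$k\Big(1-\frac\delta2\Big)-k\Big(1-\frac2k-\delta\Big)=2+\frac{k\delta}2 .$$
The total payoff never exceeds $k$. So an action profile drawn from the output has at least three winners with probability at least $\delta/2$.

Extend the protocol by having each player draw an action from her output strategy and announce it. This takes $(\log H)^{O(1)}$ further bits, and the announced plans contain $(\log H)^{O(1)}\le H$ vertices in all. By the second property, with probability at least $\delta^2/3$, the plans for some triple contain one of that triple's final vertices. Hence there is a fixed triple for which this happens with probability at least $\delta^2/(3k^3)$.

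We now have a three-player protocol for the problem in Section IV. The members of the fixed triple use their given inputs for their common contest, and they generate all the other instances from public coins. This lets them simulate the remaining players at no extra cost. They output the vertices that appear in their three announced plans.

The success probability is a positive constant. So by Lemma 1, for large $H$ the extended protocol costs more than $H/40$. The original protocol therefore costs at least
$$H/40-(\log H)^{O(1)}\ge2^{(\log n)^{1/(t+3)}}$$
for large $n$. Since $t+3=O(\log(k/\delta))$, the theorem follows. ■

Let $\epsilon^*(k)$ be the infimum of those $\epsilon$ for which protocols of cost $(\log n)^{O(1)}$ find an $\epsilon$-equilibrium of every $k$-player, $n$-action game with probability at least $2/3$. Theorems 1 and 2 give the following.

*Corollary 1:* For every $k\ge3$,
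$$1-\frac2k\ \le\ \epsilon^*(k)\ \le\ 1-\frac1k .$$

The lower bound carries over to learning in repeated play.

*Corollary 2:* Fix $k\ge3$ and $0<\delta<1/2$. Consider any learning algorithm in which each player's behavior depends only on her own utility function, on public and private randomness, and on the actions played so far. Suppose that after $r$ rounds, each player computes a mixed strategy from this information. If these strategies form a $(1-2/k-\delta)$-equilibrium with probability at least $\delta$ in every $n$-action game, then $r\ge2^{(\log n)^{\Omega(1)}}$.

*Proof:* The $r$ rounds can be simulated by a protocol of cost $rk\lceil\log n\rceil$, to which Theorem 2 applies. ■

The output in Corollary 2 may be the last iterate, the empirical distribution, or any reweighting of the history.

The same simulation applies to centralized algorithms that ask questions about one player's utility function at a time, provided that each answer has polylogarithmic length. The questions themselves need not be transmitted, because the earlier answers and the public coins determine them. This includes exact best-response queries against arbitrary mixed strategies.

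## VIII. Conclusions

We showed that for every fixed $k\ge3$, polylogarithmic communication cannot guarantee an $\epsilon$-equilibrium for any constant $\epsilon<1-2/k$. Fictitious play approaches $1-1/k$ in a number of rounds that does not depend on the number of actions. Its deterioration as players are added is therefore shared by every procedure that uses little communication. Measured by $1-\epsilon$, the most that such a procedure can gain over it is a factor of two.

The result has several limits. It does not determine the exact value of $\epsilon^*(k)$, and it says nothing about two players. It does not apply to polynomial-time algorithms that read the entire game, or to dynamics in which the players observe one another's mixed strategies exactly. Finally, the lower bound exceeds every power of $\log n$, but it is not polynomial in $n$. This loss comes from the size of a plan, which must provide for every sequence of signals. It would be interesting to know whether beating $1-2/k$ requires $n^{\Omega(1)}$ bits.

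## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

[2] Y. Babichenko and A. Rubinstein. Communication complexity of approximate Nash equilibria. In *Proceedings of the Annual Symposium on Theory of Computing (STOC)*, 2017. arXiv:1608.06580.

[3] C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, and C. H. Papadimitriou. The myth of the folk theorem. *Games and Economic Behavior*, 70(1):34–43, 2010.

[4] H. Bosse, J. Byrka, and E. Markakis. New algorithms for approximate Nash equilibria in bimatrix games. In *Workshop on Internet and Network Economics (WINE)*, pages 17–29, 2007.

[5] P. Briest, P. W. Goldberg, and H. Röglin. Approximate equilibria in games with few players. arXiv:0804.4524, 2008.

[6] G. W. Brown. Iterative solution of games by fictitious play. In T. Koopmans, editor, *Activity Analysis of Production and Allocation*. Wiley, 1951.

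[7] L. Chen and O. Grossman. Broadcast congested clique: Planted cliques and pseudorandom generators. In *Proceedings of the ACM Symposium on Principles of Distributed Computing (PODC)*, 2019.

[8] V. Conitzer. Approximation guarantees for fictitious play. In *Proceedings of the 47th Annual Allerton Conference on Communication, Control, and Computing*, pages 636–643, 2009.

[9] V. Conitzer and T. Sandholm. Communication complexity as a lower bound for learning in games. In *Proceedings of the International Conference on Machine Learning (ICML)*, 2004.

[10] A. Czumaj, A. Deligkas, M. Fasoulakis, J. Fearnley, M. Jurdziński, and R. Savani. Distributed methods for computing approximate equilibria. *Algorithmica*, 81(3):1205–1231, 2019.

[11] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Tight inapproximability for graphical games. arXiv:2209.15151, 2022.

[12] X. Deng, N. Li, Z. Wang, and J. Zhang. Hardness amplification for approximate Nash equilibrium with constantly many players. arXiv:2610.25608, 2026.

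[13] T. Feder, H. Nazerzadeh, and A. Saberi. Approximating Nash equilibria using small-support strategies. In *Proceedings of the ACM Conference on Electronic Commerce (EC)*, pages 352–354, 2007.

[14] D. J. Foster, N. Golowich, and S. M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. In *Proceedings of the International Conference on Machine Learning (ICML)*, 2023.

[15] P. W. Goldberg and A. Pastink. On the communication complexity of approximate Nash equilibria. *Games and Economic Behavior*, 85:19–31, 2014.

[16] P. W. Goldberg, R. Savani, T. B. Sørensen, and C. Ventre. On the approximation performance of fictitious play in finite games. *International Journal of Game Theory*, 42(4):1059–1083, 2013.

[17] M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. In *Proceedings of the Annual Symposium on Foundations of Computer Science (FOCS)*, 2018. arXiv:1805.06387.

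[18] S. Hart and Y. Mansour. The communication complexity of uncoupled Nash equilibrium procedures. In *Proceedings of the Annual Symposium on Theory of Computing (STOC)*, 2007.

[19] S. Hémon, M. de Rougemont, and M. Santha. Approximate Nash equilibria for multi-player games. In *Proceedings of the First Symposium on Algorithmic Game Theory (SAGT)*, 2008.

[20] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4):379–416, 1989.
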